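# Spurious Maxima of the Approximate Bernstein Likelihood in a Two-sample Density Ratio Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The approximate Bernstein likelihood of degree $m$ is studied for two samples on $[0,1]$ with a linear log density ratio. Suppose that $m$ is large and that the sample fractions and the pooled variance are bounded away from zero. If the logistic regression slope is at most $(1-\varepsilon)\log m$ in absolute value, then the coefficients at every local maximum are close to the logistic estimate. The constant 1 is sharp: at slope $(1+\varepsilon)\log m$ there are baseline densities, depending on $m$, for which large samples produce at least $cm$ local maxima with slopes of order $m$. At slope $(2+\varepsilon)\log m$ the baseline can belong to the fitted model. For each $m\ge16$, a correctly specified model with a large slope is also given in which the EM algorithm of Guan (2021), started from its default values, is inconsistent under every stopping rule.

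## 1. Introduction

In case-control studies the density $f_0$ of the controls and the density $f_1$ of the cases are often linked by a density ratio model. We consider its simplest form,
$$f_1(x)=f_0(x)\exp(a_0+\theta x),\qquad 0\le x\le1. \tag{1}$$
Here $e^{|\theta|}$ is the odds ratio between the two ends of the range. If the baseline $f_0$ is replaced by unknown masses at the observations, maximum likelihood reduces to logistic regression (Prentice and Pyke, 1979; Qin and Zhang, 1997).

Guan (2021) replaced $f_0$ instead by a mixture of the $m+1$ beta densities of degree $m$, following the one-sample method of Guan (2016). This gives smooth estimates of both densities. His large sample theorem concerns the global maximizer of the resulting likelihood, while the estimate is computed by an EM algorithm. Logistic regression and the one-sample Bernstein method are both concave problems, but their combination is not. We ask how far consistency can be extended from the global maximizer to the other local maxima and to the computed estimate.

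For local maxima the answer is a threshold at odds ratio $m$, provided the sample fractions and the pooled variance are bounded below. If the fitted logistic odds ratio is at most $m^{1-\varepsilon}$, all stationary points have nearly the logistic coefficients (Theorem 1). At odds ratio $m^{1+\varepsilon}$ there can be at least $cm$ local maxima far from the truth, and they persist as the sample size grows. At odds ratio $m^{2+\varepsilon}$ this can happen with no approximation error at all (Theorem 2).

The algorithm itself can also be trapped. If $f_0(x)=(m+1)x^m$, $m\ge16$, and $\theta$ is large and negative, then in large samples no iterate recovers much more than the fraction $2/(m+1)$ of the slope (Theorem 3). Both logistic regression and the global maximizer are consistent in this example.

The closest earlier results known to us concern Gaussian mixtures with unknown locations. Améndola et al. (2016) found samples with arbitrarily many critical points. Jin et al. (2016) found bad local maxima of a correctly specified population likelihood and showed that randomly started EM can fail. In our problem the baseline components are known and there is a single unknown slope. Our proofs use the first-order conditions for mixture likelihoods (Lindsay, 1983), as Polyanskiy and Wu (2020) do for a different purpose, together with the convex order criterion of Karlin and Novikoff (1963). The limiting model in the proof of Theorem 3 is the Erlang mixture with a common scale (Lee and Lin, 2010).

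Section 2 describes the likelihood and the algorithm. Section 3 locates the stationary points, and Section 4 gives the examples. Section 5 contains some remarks, and the Appendix contains the proofs.

## 2. Methodology

### 2.1 The likelihood and its stationary points

We write $G[\varphi]=\int\varphi\,dG$ and identify a density with its distribution. Let $F_0,F_1$ be the empirical distributions of samples of sizes $n_0,n_1$ in $(0,1)$. Put $n=n_0+n_1$, $\rho_i=n_i/n$, $H=\rho_0F_0+\rho_1F_1$ and $\bar x_1=F_1[x]$. The *population version* of a quantity is obtained by replacing $F_i$ by $f_i$.

For $p=(p_0,\dots,p_m)$ in the probability simplex $\mathbb S_m$, let
$$f_p=\sum_{k=0}^mp_k\beta_{mk},\qquad \beta_{mk}(x)=(m+1)\binom mkx^k(1-x)^{m-k}.$$
Denote this family of densities by $\mathcal D_m$. A slope $b\in\mathbb R$ determines the intercept $a=-\log f_p[e^{bx}]$. The approximate loglikelihood of Guan (2021), divided by $n$, is
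$$L(b,p)=H[\log f_p]+\rho_1(a+b\bar x_1). \tag{2}$$

Define
$$w_k=\beta_{mk}[e^{a+bx}],\qquad \gamma_k=\beta_{mk}e^{a+bx}/w_k,\qquad \mu_k=\mu_k(b)=\gamma_k[x],$$
$$q_k=p_kw_k,\qquad t_k=\rho_0p_k+\rho_1q_k,\qquad \pi_k=\frac{\rho_1w_k}{\rho_0+\rho_1w_k}.$$
The fitted case density is $\sum_kq_k\gamma_k$, and $t_k\pi_k=\rho_1q_k$.

We call $(b,p)$ *stationary* if
$$H[\beta_{mk}/f_p]\le\rho_0+\rho_1w_k\quad(0\le k\le m), \tag{3}$$
$$\sum_kq_k\mu_k=\bar x_1. \tag{4}$$
Averaging (3) with weights $p_k$ shows that it is an equality when $p_k>0$. Condition (3) says that the derivative of $L$ towards each vertex of $\mathbb S_m$ is nonpositive. Also $\partial_bL=\rho_1(\bar x_1-\sum_kq_k\mu_k)$. Thus every local maximum is stationary.

Let $\pi(x)=\rho_1e^{a+bx}/(\rho_0+\rho_1e^{a+bx})$, and define $\tilde\pi$ in the same way from the logistic estimate $(\tilde a,\tilde b)$. This estimate, when it exists, solves
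$$H[\tilde\pi]=\rho_1,\qquad H[x\tilde\pi]=\rho_1\bar x_1. \tag{5}$$

### 2.2 The EM algorithm

When no boundary constraint is supplied, the algorithm of Guan (2021) starts from the logistic estimate and the uniform vector $p^{(0)}$. One iteration maps $(b,p)$ to $(b^+,p^+)$ as follows.

**E-step.** Set $t_k^+=H[p_k\beta_{mk}/f_p]$.

**M-step.** Let $(a^+,b^+)$ maximize over $\mathbb R^2$ the function
$$\rho_1(a+b\bar x_1)-\sum_kt_k^+\log\{\rho_0+\rho_1\beta_{mk}[e^{a+bx}]\},$$
and set $p_k^+=t_k^+/(\rho_0+\rho_1w_k^+)$.

This function is strictly concave and has a unique maximizer because $0<\bar x_1<1$. Guan (2021) finds it by Newton's method, and we take it to be computed exactly. The score equations show that $p^+,q^+\in\mathbb S_m$ and that the new point satisfies (4). As in any EM algorithm, $L$ does not decrease.

The E-step does not involve $(a,b)$. **The logistic starting value therefore has no effect on the iterates.**

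If the iterates converge, their limit is stationary. Indeed, a violation of (3) at the limit would make $p_k^{(s)}$ grow geometrically.

## 3. Location of the Stationary Points

The first result is deterministic and holds for all sample sizes. We use the following assumption.

**(A1)** The fractions $\rho_0,\rho_1$ and the variance of $H$ are at least $v>0$.

**Theorem 1.** *For $0<\varepsilon<1$ and $v>0$ there are constants $m_0$ and $C$ with the following property. Suppose that $m\ge m_0$, that (A1) holds, and that the logistic estimate exists and satisfies $|\tilde b|\le(1-\varepsilon)\log m$. Then every stationary point satisfies*
$$|a-\tilde a|+|b-\tilde b|\le C\,\frac{(1+|\tilde b|)^3e^{|\tilde b|}}{m}.$$

**Remark 1.** Suppose that (1) holds for a fixed pair of densities, the sample fractions stay away from zero, and $m\to\infty$ with $n$. Almost surely, the coefficients at all stationary points are then within $O(1/m)$ of the logistic estimate, and so are consistent. No smoothness of $f_0$ is needed.

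## 4. Large Sample Properties

In this section $m$ is held fixed as $n\to\infty$, and we assume the following.

**(A2)** The data are independent random samples from $f_0$ and $f_1$ in (1), and $n_1/n\to\rho\in(0,1)$.

### 4.1 Spurious local maxima

**Theorem 2.** *Let $d\in\{1,2\}$, $\tau>2/d$ and $\rho\in(0,1)$. There is $c>0$ such that, for every sufficiently large $m$, some $f_0\in\mathcal D_{dm}$ has the following property. Under (A2) with $\theta=\tau\log m$, almost surely for all large $n$, assumption (A1) holds with $v=c$ and the likelihood of degree $m$ has at least $cm$ local maxima with slopes in $[m/4,m/2]$.*

*These slopes lie in disjoint intervals. On each interval the profile likelihood $\max_pL(b,p)$ is larger at an interior point than at both ends.*

**Remark 2.** Since $\tilde b\to\theta$, the case $d=2$ shows that $1-\varepsilon$ in Theorem 1 cannot be replaced by $1+\varepsilon$. When $d=1$ the fitted model is exactly correct.

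### 4.2 Inconsistency of the algorithm

**Theorem 3.** *Let $m\ge16$, $\rho\in(0,1)$ and $\varepsilon>0$. Take $f_0(x)=(m+1)x^m$ and $\theta=-T$, where $T\ge T_0(m,\rho,\varepsilon)$. Under (A2), almost surely for all large $n$, the iterates of Section 2.2 satisfy*
$$\frac{1-\varepsilon}{m+1}\le\frac{b^{(s)}}{\theta}\le\frac{2+\varepsilon}{m+1}\qquad\text{for all } s\ge1.$$
*The fitted case densities all have $L^1$ distance at least $c_m>0$ from $f_1$.*

**Remark 3.** Guan (2021) chooses as baseline the sample with the smaller value of $\bar x(1-\bar x)/s^2-3$, after rounding. Here the population values are $m$ for the controls and about $T$ for the cases. That rule therefore selects the correct baseline.

A different starting value removes the failure.

**Proposition 1.** *Assume (A2) with $f_0=f_{p^*}\in\mathcal D_m$. Every global maximizer of $L$ converges almost surely to $(\theta,p^*)$. If $p^{(0)}$ maximizes $L(\tilde b,\cdot)$, then so do the EM iterates, uniformly in $s$.*

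## 5. Concluding Remark

To guarantee that all local maxima are near the logistic estimate, uniformly under (A1), the degree must be exponential in the slope. On the scale $[0,1]$, the heart disease and melanoma fits of Guan (2021) have slopes of about 5.5 and 11.5 and degrees 3 and 10. They lie outside the range of Theorem 1, although this does not show that those fits are wrong.

Two questions are left open. For baselines in $\mathcal D_m$, we place the threshold constant between 1 and 2 but do not determine it. We also do not determine the least slope at which the algorithm fails.

## Appendix

We write $u=x/(1-x)$, $\mu_k^0=\mu_k(0)=(k+1)/(m+2)$ and $N_k=m-k+1$. Positive constants $c,C$ may change from line to line. In A.1–A.3 they do not depend on $m$, and *negligible* means $O(m^{-A})$ for every $A$, uniformly in the indices and parameters considered.

We use the uniform strong law (Jennrich, 1969). It states that sample means converge uniformly, almost surely, for functions that are continuous in a compact parameter and have an integrable envelope. Since $\{x(1-x)\}^m\le f_p\le m+1$, it shows that $L$ converges to its population version uniformly on compact sets whenever $f_0$ is bounded.

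### A.1 Three lemmas

The first lemma is the criterion of Karlin and Novikoff (1963); see also Whitt (1985).

**Lemma 1.** *Let $g_1,g_2$ be densities with finite means such that $\{g_1>g_2\}$ is an interval. If their means are equal, then $g_1[\varphi]\le g_2[\varphi]$ for convex $\varphi$. The inequality is strict if $\varphi$ is strictly convex and integrable and $g_1\ne g_2$. If $g_1[x]\le g_2[x]$, the weak inequality holds for increasing convex $\varphi$.*

The interval condition holds when $g_1/g_2$ is log-concave, and it is preserved by monotone changes of variable.

**Lemma 2.** *Let $m\ge2$ and $b\ge0$.*

*(a) The mean $\mu_k(b)$ increases in $k$ and $b$, the variance of $\gamma_k$ is at most $2/m$, and*
$$(m+2)\mu_k=k+1+b\,\gamma_k[x(1-x)]. \tag{6}$$

*(b) For integers $0\le l\le N_k/2$,*
$$\gamma_k\Big[\Big(\frac{1-\mu_k}{1-x}\Big)^l\Big]\le\prod_{i=1}^l\frac{N_k}{N_k-i}\le e^{2l^2/N_k}.$$

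*(c) For $k<m$, we have $\mu_{k+1}-\mu_k\le C/\sqrt m$ and*
$$\log\frac{w_{k+1}}{w_k}\ge c\min(b,\sqrt m)\max(\mu_{k+1}-\mu_k,\,1/m).$$

*(d) For $k<m$,*
$$\frac{w_{k+1}}{w_k}\ge\frac{\mu_k}{\mu_k^0},\qquad \frac{1-\mu_k}{1-\mu_{k+1}}\le1+\frac1{(m-k)\mu_k}.$$

*Proof.* Monotonicity follows from the monotone likelihood ratios. Integrating the derivative of $x(1-x)\gamma_k(x)$ gives (6).

Under $\gamma_k$, the density of $y=1-x$ is $y^{N_k-1}$ times a log-concave function. Compare it, by Lemma 1, with the gamma density of shape $N_k$ and the same mean. This gives (b) and the variance bound $(1-\mu_k)^2/N_k$. The same argument for $x$ gives the variance bound $\mu_k^2/(k+1)$. One of $N_k$ and $k+1$ exceeds $m/2$, so (a) follows.

For (c), write $g(b)=\log(w_{k+1}/w_k)$. Then $g(0)=0$ and $g'=\mu_{k+1}-\mu_k$. Let $\nu$ and $\sigma^2$ be the mean and variance of the density proportional to $x^k(1-x)^{m-1-k}e^{bx}$. Then $g=\operatorname{logit}\nu+\text{constant}$, so
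$$g'=\frac{\sigma^2}{\nu(1-\nu)}.$$
The variance bounds give $\sigma\le\min(\nu,1-\nu,C/\sqrt m)$, whence $g'\le C/\sqrt m$.

The derivative of $\sigma^2$ is the third central moment. For a log-concave density this is at most $C\sigma^3$ in absolute value (Lovász and Vempala, 2007). Therefore $|(\log g')'|\le C/\sqrt m$. Integrate $g'$ over the first and the last subinterval of $[0,b]$ of length $\min(b,\sqrt m)$. Since $g'(0)=1/(m+2)$, this proves (c).

Finally, $\gamma_{k+1}=u\gamma_k/\gamma_k[u]$ gives
$$\gamma_k[u]=\frac{\mu_k}{1-\mu_{k+1}},\qquad \frac{w_{k+1}}{w_k}=\frac{m-k}{k+1}\gamma_k[u].$$
Part (d) follows from $\mu_{k+1}\ge\mu_{k+1}^0$ and from (b) with $l=1$. ∎

Suppose that (3) holds. For $p_k>0$, define the probability distributions
$$H_k(dx)=\frac{p_k\beta_{mk}(x)}{t_kf_p(x)}H(dx),\qquad G_k=(1-\pi_k)\beta_{mk}+\pi_k\gamma_k.$$
Then $H=\sum_kt_kH_k$, and $\sum_kt_kG_k$ is the fitted pooled density. Statements about $H_k$ always refer to $p_k>0$.

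**Lemma 3.** *Suppose that $b\ge0$ and (3) holds.*

*(a) We have $H_k[x]\ge k/(m+1)$. Both $|H_k[x]-k/m|$ and $H_k[(x-k/m)^2]$ are at most $(2+b)/m$. The same bounds hold for $G_k$.*

*(b) For $z<1$ and integers $0\le l\le N_k/2$,*
$$H_k\Big[\Big(\frac{1-z}{1-x}\Big)^l\Big]\le e^{2l^2/N_k}\Big\{\pi_k\Big(\frac{1-z}{1-\mu_k}\Big)^l+(1-\pi_k)\Big(\frac{1-z}{1-\mu_k^0}\Big)^l\Big\}.$$

*(c) The mass of $H_k$ outside $[\mu_k^0-m^{-1/4},\,\mu_k+m^{-1/4}]$ is negligible.*

*Proof.* By (3), $H_k[\varphi]\le G_k[\varphi]$ whenever $\varphi\beta_{mk}$ is a nonnegative combination of the $\beta_{mi}$. This applies to $(1-x)^{-l}=(1+u)^l$ for $l\le m-k$, and to $x^{-l}$ for $l\le k$. Thus (b) follows from Lemma 2(b), used at slopes $b$ and $0$.

The distribution $\gamma_k$ is stochastically larger than $\beta_{mk}$, and (6) gives $1-\mu_k\ge N_k/(m+2+b)$. Hence both $H_k$ and $G_k$ satisfy
$$H_k[k/x]\le m+1,\qquad H_k[(m-k)/(1-x)]\le m+2+b.$$
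Jensen's inequality gives the bounds on the mean. The second moment bound follows, with $z=k/m$, from
$$(x-z)^2\le\frac{(x-z)^2}{x(1-x)}=\frac{z^2}x+\frac{(1-z)^2}{1-x}-1.$$

For the upper tail in (c), put $\Delta=m^{-1/4}$. We may assume $1-\mu_k>\Delta$, so that $N_k\ge m(1-\mu_k)>m\Delta$. Apply (b) with $z=\mu_k$ and $l=\lfloor m\Delta/4\rfloor$. Markov's inequality gives
$$H_k(x>\mu_k+\Delta)\le\exp\{(2l^2-lm\Delta)/N_k\}\le e^{-c\sqrt m}.$$
The lower tail follows in the same way from $H_k[x^{-l}]\le\beta_{mk}[x^{-l}]$. ∎

### A.2 Proof of Theorem 1

Replacing $x$ by $1-x$ if necessary, we assume $b\ge0$. By (5), $\tilde\pi=\rho_1$ somewhere in $[0,1]$. Hence, on $[0,1]$,
$$\tilde\pi(1-\tilde\pi)\ge v^2e^{-|\tilde b|}\ge v^2m^{\varepsilon-1},\qquad |\operatorname{logit}\tilde\pi|\le\log m+C. \tag{7}$$

**Step 1. The conclusion holds if $b\le m^{\varepsilon/4}$.** Let $\Lambda(x)=a-\tilde a+(b-\tilde b)x$, with supremum norm $\|\Lambda\|$ on $[0,1]$, and let $G=\sum_kt_kG_k$. Equations (4) and (5) give $G[\pi\Lambda]=H[\tilde\pi\Lambda]$.

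The first two derivatives of $\pi\Lambda$ are bounded by $C(1+b)^2\|\Lambda\|$. Expanding about $k/m$ and using Lemma 3(a), we obtain
$$H[(\pi-\tilde\pi)\Lambda]=\sum_kt_k(H_k-G_k)[\pi\Lambda]\le C(1+b)^3\|\Lambda\|/m.$$
In the other direction,
$$(\pi-\tilde\pi)\Lambda\ge\tilde\pi(1-\tilde\pi)|\Lambda|(1-e^{-|\Lambda|})\ge\frac{\tilde\pi(1-\tilde\pi)\Lambda^2}{1+\|\Lambda\|},$$
and $H[\Lambda^2]\ge v\|\Lambda\|^2/2$. Therefore
$$\frac{\|\Lambda\|}{1+\|\Lambda\|}\le\frac{C(1+b)^3e^{|\tilde b|}}m\le Cm^{-\varepsilon/4}.$$
For large $m$ this gives $b\le|\tilde b|+1$, and then the stated bound.

**Step 2. The case $b>m^{\varepsilon/4}$ is impossible.** Put $h=(\log m)^{-2}$ and $l=\lceil(\log m)^4\rceil$. We shall find $y\in[-1,1]$ and a function $\Phi\ge(x-y)\tilde\pi$, equal to $(x-y)_+$ for $|x-y|>3h$, such that
$$H_k[\Phi]\le\pi_k(\mu_k-y)+(\log m)^C/m\quad\text{for all }k. \tag{8}$$
By (4) and (5), $\sum_kt_k\pi_k(\mu_k-y)=H[(x-y)\tilde\pi]$. Averaging (8) therefore gives
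$$\int_{|x-y|>3h}|x-y|\,\tilde\pi(1-\tilde\pi)\,dH\le(\log m)^C/m.$$
By (7) and (A1), the left side is at least $v^2m^{\varepsilon-1}(v/2-3h)$. This is a contradiction for large $m$.

To prove (8), define
$$\psi_k(x)=\frac{1-\mu_k}l\Big\{\Big(\frac{1-\mu_k}{1-x}\Big)^l-1\Big\}\quad\text{if }N_k\ge2l^2,$$
and $\psi_k\equiv1-\mu_k$ otherwise. Convexity, Lemma 3(b) and $1-\mu_k\le N_k/m$ give
$$\psi_k(x)\ge\max\{x-\mu_k,\,-(1-\mu_k)/l\},\qquad H_k[\psi_k]\le4l^2/m. \tag{9}$$
In particular,
$$H_k[(x-y)_+]\le\mu_k-y+4l^2/m\quad\text{if }\mu_k-y\ge(1-\mu_k)/l. \tag{10}$$

By Lemma 2(c), $\operatorname{logit}\pi_k-\operatorname{logit}\tilde\pi(\mu_k)$ increases in $k$. Let $j$ be the least index at which it is nonnegative, or $j=m$ if there is none. With $z=\mu_j$,
$$(\mu_k-z)\tilde\pi(\mu_k)\le\pi_k(\mu_k-z)\quad\text{for all }k. \tag{11}$$

*Case 1: $z-\mu_j^0\le h$.* Take $y=z$ and $\phi(x)=(x-z)\tilde\pi(x)$. Let $\Phi=\phi$ on $I=\{|x-z|\le3h\}$ and $\Phi=(x-z)_+$ elsewhere. Then $\Phi\le(x-z)_+$ everywhere.

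Suppose that $\mu_k^0\le z-2h$. Then $j-k\ge hm$, so $\pi_k$ is negligible by Lemma 2(c) and (7). Also $N_k\ge2hm$, and Lemma 3(b) gives $H_k(x>z)\le2\{\pi_k+(1-2h)^l\}$. This is negligible, so (8) holds.

Suppose that $\mu_k\ge z+h$. Then $1-\pi_k$ is negligible by Lemma 2(c) and (7), and (8) follows from (10).

For the remaining $k$, the mass of $H_k$ outside $I$ is negligible by Lemma 3(c). On $I$ we have $\tilde\pi/2\le\phi'\le2\tilde\pi$ and $\phi''/\phi'\le6\log m\le l$. If $\psi_k$ is not constant, then $\psi_k(\mu_k)=0$, $\psi_k'(\mu_k)=1$ and $\psi_k''/\psi_k'\ge l$. Hence on $I$,
$$\phi\le\phi(\mu_k)+\phi'(\mu_k)\psi_k.$$
If $\psi_k$ is constant, then $\phi\le\phi(\mu_k)+2\psi_k$ on $I$. In either case (8) follows from (9) and (11).

*Case 2: $z-\mu_j^0>h$.* Take $y=z-(1-z)/l$ and $\Phi=(x-y)_+$. For $|k-j|\le l$, Lemma 2(c) gives $\mu_k-\mu_k^0\ge h/2$. Thus $\mu_k\ge h/2$ and $m-k\ge hm/3$. For these $k$, Lemma 2(d) gives
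$$\frac{w_{k+1}}{w_k}\ge1+\frac h2,\qquad \Big|\log\frac{1-z}{1-\mu_k}\Big|\le\frac{Cl}{h^2m}. \tag{12}$$
By (7), it follows that $\pi_k$ is negligible for $k<j-l$, and that $1-\pi_k$ is negligible for $k>j+l$. In the latter range (8) follows from (10).

For $k\le j+l$ we have $\mu_k^0\le z-h/2$ and $N_k\ge hm/2$. By convexity, $\Phi(x)\le(z-y)\{(1-z)/(1-x)\}^l$. Lemma 3(b) now gives
$$H_k[\Phi]\le(z-y)\Big(1+\frac{8l^2}{hm}\Big)\Big\{\pi_k\Big(\frac{1-z}{1-\mu_k}\Big)^l+e^{-hl/2}\Big\}.$$
This is negligible for $k<j-l$. For $|k-j|\le l$, (12) shows that it is at most $\pi_k(\mu_k-y)+(\log m)^C/m$. So (8) holds in this case too. ∎

### A.3 Proof of Theorem 2

We first work with the population likelihood, with $\rho_1=\rho$. Choose $\xi\in(1/\tau,d/2)$ and write $\tau\xi=1+2\eta$. Put
$$f_0=(1-\delta_0)\beta_{dm,0}+\delta_0\beta_{dm,j},\qquad j=\lfloor\xi dm\rfloor,\qquad \delta_0=m^{-1-\eta}.$$
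Let $U$ and $V$ be the densities proportional to $\beta_{dm,0}e^{\theta x}$ and $\beta_{dm,j}e^{\theta x}$. Their normalizing integrals are asymptotic to $1$ and $e^{\theta\xi}$. Hence
$$f_1=\delta_1U+(1-\delta_1)V,\qquad \delta_1\sim m^{-\eta}.$$

Thus $H$ has two parts. The first has second moment $O(m^{-2})$ and negligible mass beyond $\xi/10$. The second has mass $\lambda=\rho_1(1-\delta_1)+\rho_0\delta_0$, and all but a negligible amount of it lies in $W=\{|x-\xi|\le1/\log m\}$. The variance of $H$ tends to $\rho_0\rho_1\xi^2$.

On $W$ we have $\beta_{dm,j}\le CV$, and the density of the first part is at most $e^{-cm}V$. Therefore
$$H\le\lambda(1+C\delta_0)V\quad\text{on }W. \tag{13}$$

Let $\bar v=V[x]$ and let $\iota>0$ be a small constant. In Steps 1–3 we assume that
$$m/4\le b\le m/2,\qquad |\mu_k(b)-\bar v|\le\iota/m,$$
and that $p$ satisfies (3).

**Step 1. Comparison of $\gamma_k$ with the other components.** By (6), $k/m$ stays in a compact subset of $(0,1)$. Laplace's method shows that $V$ and $\gamma_k$ have variances
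$$\frac{\xi(1-\xi)+o(1)}{dm}\qquad\text{and}\qquad\frac{\xi(1-\xi)+o(1)}{m-b(1-2\xi)}.$$
For either value of $d$, our choice of $\xi$ gives
$$dm-\{m-b(1-2\xi)\}\ge cm. \tag{14}$$

Let $V_W$ be $V$ conditioned on $W$. The functions $u$ and $1/u$ have positive second derivatives. Expanding them to second order about the means, with remainder $o(1/m)$, gives for small $\iota$ and large $m$
$$V_W[u^{\pm1}]\le e^{-c/m}\gamma_k[u^{\pm1}]. \tag{15}$$

Let $S$ and $S'$ be $\log u$ under $V_W$ and $\gamma_k$, respectively. The log density of $S'$ has second derivative $-x(1-x)\{m+2-b(1-2x)\}$ at $\log u$. On its support, the log density of $S$ has the same second derivative with $(dm,\theta)$ in place of $(m,b)$. A shift by $c/m$ changes the latter by $O(1)$. By (14), the density of $S\pm c/m$ divided by that of $S'$ is therefore log-concave.

By (15), Lemma 1 applies to the variables $e^{\pm S+c/m}$ and $e^{\pm S'}$ and to their positive integer powers. Since $\gamma_i/\gamma_k=u^{i-k}/\gamma_k[u^{i-k}]$, we get
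$$\int_W\frac{\gamma_i}{\gamma_k}\,dV\le e^{-c|i-k|/m}\qquad(0\le i\le m). \tag{16}$$

**Step 2. Separation of the two parts.** Call an index $i$ *low* if $\mu_i^0\le\xi/4$, and *high* otherwise. By (6), $\mu_i\le2\mu_i^0$. In particular $k$ is high.

The mass of $H$ in $[\xi/10,3\xi/4]$ is negligible. Lemma 3(c) therefore shows that $\sum_{\rm low}t_iH_i$ and $\sum_{\rm high}t_iH_i$ equal the two parts of $H$, up to negligible total variation. It also shows that the indices with $\xi/8<\mu_i^0\le\xi/4$ have negligible total weight $\sum t_i$.

Since $\sum_it_i\pi_i=\rho_1$ and $\rho_1-\lambda\sim\rho_1m^{-\eta}$, some index with $\mu_i^0\le\xi/8$ has $\pi_i\ge cm^{-\eta}$. By Lemma 2(c), $1-\pi_i$ is then negligible for all high $i$. Consequently $\rho_1\sum_{\rm high}q_i-\lambda$ is negligible, and $\sum_{\rm low}q_i=O(m^{-\eta})$.

Lemma 3(a) gives $\mu_i\le2H_i[x]+2/m$, so $\sum_{\rm low}t_i\mu_i^2=O(m^{-2})$. By the Cauchy–Schwarz inequality,
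$$\sum_{\rm low}q_i\mu_i=O(m^{-1-\eta/2}). \tag{17}$$

**Step 3. The derivative in $b$.** Write $g=\sum_iq_i\gamma_i$, so that $t_iH_i=(q_i\gamma_i/g)H$. Condition (3) gives $H[\gamma_k/g]\le\rho_1/\pi_k$. By the Cauchy–Schwarz inequality, (13) and (16),
$$\Big\{\sum_{\rm high}t_iH_i(W)\Big\}^2\le H[\gamma_k/g]\sum_{\rm high}q_i\int_W\frac{\gamma_i}{\gamma_k}\,dH\le(1+C\delta_0)\lambda\rho_1\sum_{\rm high}q_ie^{-c|i-k|/m}.$$
The left side is $\lambda^2$ up to a negligible error. Hence
$$\sum_{\rm high}q_i|i-k|\le Cm\delta_0=o(1). \tag{18}$$

For high $i$, Lemma 2(d) gives $|\mu_i-\mu_k|\le C|i-k|/m$. Together with (17) and (18), this shows that $\sum_iq_i\mu_i=(1-\delta_1)\mu_k+o(1/m)$. Also $\bar x_1=(1-\delta_1)\bar v+o(1/m)$. Therefore, uniformly,
$$\partial_bL(b,p)=\rho_1\{\bar v-\mu_k(b)\}+o(1/m). \tag{19}$$

**Step 4. Counting.** Let $I_k=\{b:|\mu_k(b)-\bar v|\le\iota/m\}$. For $0\le b\le m/2$, Lemma 2(a) gives
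$$k/m=\mu_k-(b/m)\mu_k(1-\mu_k)+O(1/m).$$
For large $m$, $I_k$ is thus a compact interval inside $[m/4,m/2]$ whenever
$$0.3\,\xi(1-\xi)\le\xi-k/m\le0.45\,\xi(1-\xi).$$
There are at least $cm$ such $k$. Their intervals are disjoint, because (18) cannot hold for two values of $k$ at the same point.

A maximizer of $L$ on $I_k\times\mathbb S_m$ satisfies (3). By (19), $\partial_bL$ would be positive there if its slope were the left end of $I_k$, and negative if it were the right end. So the maximum of the profile likelihood on $I_k$ strictly exceeds its values at both ends. For fixed $m$, uniform convergence carries these finitely many strict inequalities over to large samples. The strong law gives (A1). ∎

### A.4 Proof of Theorem 3

Here constants depend on $m$ and $\rho$, and $T$ is large. Put
$$A_k=F_0[\beta_{mk}/f_p],\qquad B_k=w_k^{-1}F_1[\beta_{mk}/f_p],\qquad P_j=\sum_{k<j}p_k,\qquad Q_j=\sum_{k\ge j}q_k.$$
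One iteration satisfies
$$\rho_0p_k^++\rho_1q_k^+=t_k^+=\rho_0p_kA_k+\rho_1q_kB_k. \tag{20}$$

Let $\mathcal K=\{(b,p):p_m\ge1/2,\ T/(2m+2)\le-b\le2T\}$. On this set $\beta_{mk}/f_p\le Cx^{-m}$, which is integrable under $f_0$ and $f_1$. For fixed $T$, the following therefore holds almost surely for all large $n$. The functions $A_k$ and $B_k$ on $\mathcal K$, the two sample averages in the first E-step, and $\bar x_1$ are all within $T^{-4}$ of their population values. We work on this event.

As $b\to-\infty$, we have $\beta_{mk}[e^{bx}]\asymp|b|^{-k-1}$ and $\mu_k=(k+1)|b|^{-1}\{1+O(|b|^{-1})\}$. Also $\bar x_1=(m+1)/T+O(T^{-4})$. Hence every point satisfying (4) has
$$-b=\frac T{m+1}\Big\{1+\sum_kkq_k+O(1/T)\Big\},\qquad \frac{w_{k+1}}{w_k}\asymp\frac1T. \tag{21}$$
Since $q_kp_i=p_kq_iw_k/w_i$, it also has
$$Q_1P_1\le C/T,\qquad Q_4P_2\le C/T^3. \tag{22}$$

**Step 1. The controls.** We claim that on $\mathcal K$
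$$A_m\ge1+c(1-p_m)^2-T^{-3},\qquad A_k\le1-cp_k^{4/13}+T^{-3}\quad(k=2,3). \tag{23}$$
It suffices to prove the population inequalities without the terms $T^{-3}$. The first follows from $A_m=1+\int(f_0-f_p)^2/f_p$.

For the second, note that $A_k$ is convex in $p$, and let $e_i$ denote the vertices of $\mathbb S_m$. We bound $A_k$ at three kinds of points.

First, for $i>k$,
$$A_k(e_i)=\frac{\binom mk}{\binom mi\binom m{i-k}}\le1.$$

Second, for $i<k\le3$, the inequality of arithmetic and geometric means gives
$$A_k(\tfrac23e_i+\tfrac13e_m)\le\frac3{2\sqrt2}\,\frac{\binom mk}{\binom mi^{1/2}\binom m{(m+i)/2-k}}\le\frac3{2\sqrt2}\,\frac{\binom m3}{\binom m5}<1.$$
Here binomial coefficients are defined through the gamma function, and $5\le(m+i)/2-k\le m/2$.

Third, let $p=(1-r)e_m+re_k$ with $0<r\le2/3$. Since $\sum_ip_iA_i=1$,
$$1-A_k=\frac{1-r}r\int\frac{(f_0-f_p)^2}{f_p}.$$
For $x\le cr^{1/(m-k)}$ we have $f_p\ge2f_0$, so the integrand is at least $r\beta_{mk}/4$ there. Thus $1-A_k\ge cr^{(k+1)/(m-k)}\ge cr^{4/13}$. This also holds for $r=0$.

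Any $p$ with $p_m\ge1/2$ is a convex combination of such points. Give weight $3p_i/2$ to the second kind for each $i<k$. Give weight $p_k+1/4$ to the third kind with $r=p_k/(p_k+1/4)\ge p_k$. The remainder is carried by the vertices $e_i$ with $i>k$. Convexity now gives (23).

**Step 2. The cases.** There is $\eta>0$ such that, for large $T$, every point of $\mathcal K$ satisfying (4) has the following properties.

(i) If $Q_2\le\eta$, then $B_k\le1-c$ for $k\ge3$.

(ii) If $Q_1\le\eta$, then $B_2\le1-c$ and $B_1\le1+C(Q_1+1/T)$.

(iii) If $Q_2\le\eta/T$, then $B_2\le1-c/T$.

It again suffices to bound the population values. Since $w_0\ge1$, (21) gives $w_k\ge cT^{-m}$. The contribution of $x>1/2$ to $B_k$ is therefore exponentially small in $T$. Let $F^*$ be $f_1$ conditioned on $x\le1/2$, and let $g=(q_0\gamma_0+q_1\gamma_1)/(1-Q_2)$. Then
$$B_k\le(1-Q_2)^{-1}F^*[\gamma_k/g]+O(T^{-3}). \tag{24}$$
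In particular $B_1\le F^*[u]/(q_0\gamma_0[u])+O(T^{-3})$. The bound on $B_1$ follows, because $\gamma_0[u]\ge\mu_0$, $F^*[u]\le\bar x_1(1+C/T)$ and $\bar x_1\le\mu_0(1+CQ_1)$.

For the other bounds, by compactness it is enough to consider sequences with $T\to\infty$, $Q_2\to0$ and $q_1\to r\in[0,1]$. In the variable $y=Tx$, the distribution $F^*$ tends to $\Gamma(y)=y^me^{-y}/m!$. By (21), $g$ tends to
$$g_r(y)=\kappa e^{-\kappa y}(1-r+r\kappa y),\qquad \kappa=\frac{1+r}{m+1}.$$
These two densities are distinct and have the same mean, and $\Gamma/g_r$ is log-concave. For $k\ge2$, dominated convergence gives
$$F^*[\gamma_k/g]\to\Gamma[\varphi_k],\qquad \varphi_k(y)=\frac{(\kappa y)^k}{k!\,(1-r+r\kappa y)}.$$
The function $\varphi_k$ is strictly convex unless $k=2$ and $r=1$. Apart from that case, Lemma 1 gives $\Gamma[\varphi_k]<g_r[\varphi_k]=1$. This proves (i) and (ii), and it proves (iii) along sequences with $r<1$.

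Now let $r=1$ and put $\zeta=Tu$. For some $K\asymp1$ and $\alpha\ge0$ with $\alpha\to0$,
$$\frac{\gamma_2}g=\frac{K\zeta^2}{\alpha+\zeta}=K\Big(\zeta-\alpha+\frac{\alpha^2}{\alpha+\zeta}\Big).$$
By Fatou's lemma,
$$\limsup\,(F^*-g)[1/(\alpha+\zeta)]\le\frac1m-\frac2{m+1}<0.$$
Hence eventually $F^*[\gamma_2/g]-1\le K(F^*-g)[\zeta]$. Write
$$\zeta=y+\frac{y^2}T+\frac{y^3}{T^2(1-x)}.$$
The last term has mean $O(T^{-2})$ under both distributions. By (4), $(F^*-g)[y]=O(Q_2+T^{-3})$. Finally,
$$(F^*-g)[y^2]\to(m+1)(m+2)-\tfrac32(m+1)^2<0.$$
So (24) gives $B_2\le1-c/T+CQ_2$, which proves (iii).

**Step 3. Two recursions.** Sum (20) over $k\ge j$ and use $\sum_kp_kA_k=1$. This gives
$$Q_j^+\le\sum_{k\ge j}q_kB_k+CP_j^+. \tag{25}$$
Suppose that the current iterate lies in $\mathcal K$. If $Q_1\le\eta$, then (22), (25), (i) and (ii) give
$$Q_1^+\le Q_1+CQ_1(Q_1+1/T)+\frac C{TQ_1^+}. \tag{26}$$
If $Q_2\le\eta$, then (22), (25), (i) and $P_4^+\le P_2^++C(t_2^++t_3^+)$ give
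$$Q_4^+\le(1-c)Q_4+C(t_2^++t_3^++T^{-3/2}). \tag{27}$$
Moreover, (20) and (23) give $p_m^+\ge p_mA_m-Cq_m^+\ge1/2+c-Cq_m^+$. Thus the next iterate lies in $\mathcal K$ whenever $q_m^+$ is small. The bounds below ensure this inductively.

**Step 4. The initial iterations.** Under the uniform start, the cases assign total posterior weight at most $m\bar x_1=O(1/T)$ to the indices $k\ge1$. The argument for (25), together with (22), gives $Q_1^{(1)}\le CT^{-1/2}$. It follows that
$$p_m^{(1)}=\frac{m+1}{2m+1}+O(T^{-1/2})>\frac12.$$

By (26), $R=\max(Q_1,T^{-1/3})$ satisfies $R^+\le R+CR^2$ as long as $Q_1\le\eta$. Hence
$$Q_1^{(s)}\le2T^{-1/3}\quad\text{for }1\le s\le s_1=\lfloor cT^{1/3}\rfloor.$$
During these iterations, (20), (23), (i) and (ii) give, for $k=2,3$,
$$t_k^+\le t_k-cp_k^{17/13}-cq_k+T^{-3}\le t_k-ct_k^{17/13}+T^{-3}.$$
While $t_k\ge T^{-2}$, the quantity $t_k^{-4/13}$ increases by at least a constant at each iteration. Once $t_k$ is below $T^{-2}$, it stays below $2T^{-2}$ until time $s_1$.

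Put $\omega=T^{-13/12}$. We conclude that $t_2,t_3\le C_1\omega$ for $s_1/2\le s\le s_1$. Applying (27) over this range shows that, at time $s_1$,
$$p_m\ge1/2,\qquad t_2,t_3\le C_1\omega,\qquad Q_4\le C_2\omega. \tag{28}$$
We may take $C_2$ as large as we wish compared with $C_1$.

**Step 5. The region (28) is invariant.** In this region $Q_2\le C\omega\le\eta/T$. By (20), (23), (i) and (iii),
$$t_k^+\le t_k-cp_k^{17/13}-cq_k/T+T^{-3}\qquad(k=2,3).$$
Suppose that $t_k\ge C_1\omega/2$. Then $\max(p_k,q_k)\ge C_1\omega/2$. Both $\omega^{17/13}$ and $\omega/T$ are of larger order than $T^{-3}$, so $t_k^+\le t_k$. If $t_k<C_1\omega/2$, then $t_k^+\le t_k+T^{-3}\le C_1\omega$. Inequality (27) preserves the bound on $Q_4$, and Step 3 then preserves $p_m\ge1/2$.

Therefore $Q_2^{(s)}\le2T^{-1/3}$ for every $s\ge1$. The bounds on the slope follow from (21). In the variable $y$, the fitted case densities approach the compact family $\{g_r:0\le r\le1\}$ in $L^1$ as $T\to\infty$, uniformly in $s$. The true density approaches $\Gamma$, which is not in this family. This gives the $L^1$ bound. ∎

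### A.5 Proof of Proposition 1

The population value of $L(\theta,p^*)-L(b,p)$ is a weighted sum of two Kullback–Leibler divergences. It is positive unless $(b,p)=(\theta,p^*)$.

The global maximizers and the EM iterates with $s\ge1$ satisfy (4). Thus $\mu_0(b)\le\bar x_1\le\mu_m(b)$, which eventually confines their slopes to a fixed compact interval. At each of these points, and at the proposed starting point, $L$ is at least $L(\tilde b,p^*)$. Since $\tilde b\to\theta$ almost surely, this lower bound tends to the population maximum. Uniform convergence of $L$ completes the proof. ∎

## References

Améndola, C., M. Drton, and B. Sturmfels (2016). Maximum likelihood estimates for Gaussian mixtures are transcendental. *Lecture Notes in Computer Science* 9582, 579–590.

Guan, Z. (2016). Efficient and robust density estimation using Bernstein type polynomials. *Journal of Nonparametric Statistics* 28, 250–271.

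Guan, Z. (2021). Maximum approximate Bernstein likelihood estimation of densities in a two-sample semiparametric model. arXiv:2103.00648.

Jennrich, R. I. (1969). Asymptotic properties of non-linear least squares estimators. *Annals of Mathematical Statistics* 40, 633–643.

Jin, C., Y. Zhang, S. Balakrishnan, M. J. Wainwright, and M. I. Jordan (2016). Local maxima in the likelihood of Gaussian mixture models: structural results and algorithmic consequences. *Advances in Neural Information Processing Systems* 29.

Karlin, S. and A. Novikoff (1963). Generalized convex inequalities. *Pacific Journal of Mathematics* 13, 1251–1279.

Lee, S. C. K. and X. S. Lin (2010). Modeling and evaluating insurance losses via mixtures of Erlang distributions. *North American Actuarial Journal* 14, 107–130.

Lindsay, B. G. (1983). The geometry of mixture likelihoods: a general theory. *Annals of Statistics* 11, 86–94.

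Lovász, L. and S. Vempala (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms* 30, 307–358.

Polyanskiy, Y. and Y. Wu (2020). Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244.

Prentice, R. L. and R. Pyke (1979). Logistic disease incidence models and case-control studies. *Biometrika* 66, 403–411.

Qin, J. and B. Zhang (1997). A goodness-of-fit test for logistic regression models based on case-control data. *Biometrika* 84, 609–618.

Whitt, W. (1985). Uniform conditional variability ordering of probability distributions. *Journal of Applied Probability* 22, 619–633.
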